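# Tight Parameterized Approximation Schemes for Fair-Range Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair-range clustering, facilities carry demographic labels, and the number of opened facilities with each label must lie in a prescribed interval. For $k$ opened facilities and $\ell$ labels, Zhang et al. (NeurIPS 2024) gave randomized $(1+\varepsilon)$-approximation algorithms for the Euclidean $k$-median and $k$-means objectives. Their running time is a polynomial multiplied by $2^{(k/\varepsilon)^{O(1)}+k\ell}$. We reduce this factor to $k^{O(k/\varepsilon^2+\ell)}$ and prove that, under randomized Gap-ETH, both terms of the exponent are optimal up to constant factors. Our algorithm is deterministic and also handles hard, non-uniform capacities. Without capacities, a randomized version has almost-linear dependence on the input size.

## 1 Introduction

The $k$-median and $k$-means problems summarize a set of clients by $k$ facilities. When the facilities stand for people, a cheap summary may omit some demographic groups and overrepresent others. Fair-range clustering prevents this by giving every group a lower and an upper quota.

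An instance $(\ell,k,\mathcal C,\mathcal F,\vec\alpha,\vec\beta,\rho,\tau)$ has clients $\mathcal C\subset\mathbb R^d$ and facilities $\mathcal F\subset\mathbb R^d$, with $n=|\mathcal C\cup\mathcal F|$. Each facility $f$ has labels $\tau(f)\subseteq\{1,\dots,\ell\}$, and each label $t$ has positive integer quotas $\alpha_t\le\beta_t$. A solution opens at most $k$ facilities, of which between $\alpha_t$ and $\beta_t$ carry label $t$, for every $t$. It assigns each client $c$ to an opened facility $f$ at cost $\|c-f\|^\rho$, and the total cost is to be minimized. The cases $\rho=1$ and $\rho=2$ are *fair-range $k$-median* (`FkMed`) and *fair-range $k$-means* (`FkMeans`). In the *capacitated* version, facility $f$ may serve at most $u(f)$ clients.

Even feasibility is NP-hard [Thejaswi et al., 2021], which has motivated the study of $k$ and $\ell$ as parameters. For general metrics and lower quotas, Thejaswi et al. [2022] obtained the ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$. For Euclidean instances, Zhang et al. [2024] gave randomized $(1+\varepsilon)$-approximations in time $O(d\log d)+2^{(k/\varepsilon)^{O(1)}+k\ell}n^{O(1)}$. Tracing their proof gives the exponent $O(k\varepsilon^{-2\rho}\log(1/\varepsilon)\log(k/\varepsilon)+k\ell)$. They proposed capacities as a further direction, and Gadekar and Thejaswi [2025] obtained the ratios $3+\varepsilon$ and $9+\varepsilon$ for capacitated instances in general metrics. All these algorithms pay $2^{k\ell}$ to guess the labels of the opened facilities.

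We determine how the running time must depend on all three parameters.

- **Algorithms (Theorem 1, Section 3.4).** Both problems, even with capacities, have deterministic $(1+\varepsilon)$-approximations in time $k^{O(k/\varepsilon^2+\ell)}n^{O(1)}d$. Without capacities, randomization reduces $n^{O(1)}$ to $n^{1+o(1)}$. In particular, each label costs a factor polynomial in $k$ rather than $2^k$.
- **Lower bounds (Theorem 2, Section 4.3).** Under randomized Gap-ETH, a factor $k^{\Omega(k/\varepsilon^2)}$ is necessary with one label and no capacities, even for constant $\varepsilon$. A factor $k^{\Omega(\ell)}$ is necessary to decide feasibility.

### 1.1 Other Related Work

With no labels and centers allowed anywhere, Euclidean $k$-means has an approximation scheme with exponent $\tilde O(k/\varepsilon)$ [Feldman et al., 2007]. Karthik and Minzer [2026] proved a conditional lower bound of $(k/\varepsilon)^{1-o(1)}$ on the exponent for both continuous problems when $k\gg1/\varepsilon$. They build on a reduction of Cohen-Addad et al. [2026], whose hypothesis they refute and replace. Theorem 2 shows that prescribing the facilities makes $k$-means strictly harder: the dependence on $1/\varepsilon$ becomes quadratic.

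Capacitated clustering without label quotas has parameterized approximation schemes in Euclidean spaces [Cohen-Addad and Li, 2019] and in metrics of bounded scatter dimension [Bhore et al., 2025]. Thejaswi et al. [2022] used a dynamic program over label counts to decide feasibility. It led to a constant-factor approximation that opens $2k$ facilities.

### 1.2 Preliminaries

We write $[i]=\{1,\dots,i\}$, take logarithms in base 2, and assume $k\ge2$. Upper bounds count real arithmetic operations, including square roots. Lower bounds concern ordinary randomized algorithms on rational inputs.

If $\mu$ is the centroid of a finite set $\mathcal X$, then for every $z$,
$$\sum_{x\in\mathcal X}\|x-z\|^2=\sum_{x\in\mathcal X}\|x-\mu\|^2+|\mathcal X|\,\|\mu-z\|^2. \tag{1}$$
For coefficients with $\sum_j\lambda_j=0$, expanding the squares gives
$$\Big\|\sum_j\lambda_jx_j\Big\|^2=-\frac12\sum_{j,j'}\lambda_j\lambda_{j'}\|x_j-x_{j'}\|^2. \tag{2}$$
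Comparing $k$ with $\sqrt{\log n}$ gives
$$(\log n)^k\le k^{2k}n^{o(1)}. \tag{3}$$

Our lower bounds assume the following hypothesis. The restriction to bounded occurrences is without loss of generality, by the linear-size reduction of Papadimitriou and Yannakakis [1991].

**Hypothesis 1 (randomized Gap-ETH [Dinur, 2016, Manurangsi and Raghavendra, 2017])** *There are constants $\gamma,\delta\in(0,1)$ and $B\in\mathbb N$ with the following property. Consider 3-CNF formulas on $v$ variables, each occurring in at least one and at most $B$ clauses. No bounded-error randomized algorithm running in time $O(2^{\delta v})$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.*

Below, *formula* means a formula of this kind, with distinct variables within each clause. Formulas of the second type are called *far*.

## 2 An Overview of Our Algorithms and Lower Bounds

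Once costs are written as squared distances, identity (1) shows that the best facility for a cluster depends only on its size and centroid. We list approximate sizes and centroids without looking at the facilities or their labels. Such lists for arbitrary partitions were developed by Ding and Xu [2020] and Bhattacharya et al. [2018, 2020]. Our variant shares one importance sample among all clusters and needs only pairwise independence.

For each entry of the list, the objective separates into one term per opened facility. Dynamic programming over label counts then replaces the enumeration of label sets. Capacities are harder, because approximate cluster sizes do not certify exact feasibility. We also guess the approximate imbalance across each edge of a spanning tree on the centroids, and show that *every* load vector consistent with these guesses is cheap to realize.

For the lower bound, each facility must encode $\Theta(\varepsilon^{-2}\log k)$ literals of a formula. Let a facility be a normalized sum of $m$ orthogonal vectors. Each summand can change a connection cost by $\Theta(m^{-1/2})$, which permits $m=\Theta(\varepsilon^{-2})$. Each summand represents a line through $\Theta(\log k)$ points, and the points represent literals. The difficulty is to recognize incidence by an inner product whose gap is independent of $k$. Algebraic-geometry codes provide such a gap.

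Several earlier ideas enter this reduction. Eisenstat and Angluin [2007] showed that unions of $k$ simple sets can encode $\Omega(k\log k)$ bits, and a statistical counterpart for $k$-means appears in [arXiv:2612.45100]. Our incidence structure is a function-field analogue of the constant-cost incidence construction of Goh and Hatami [2026] over algebraic integers. We cover literals in rounds, in the spirit of Rödl [1985]. Colors and trading the gap for fewer clusters also appear in Cohen-Addad et al. [2026]. The bound for $\ell$ adapts the use of detecting matrices by Knop et al. [2018].

## 3 The Algorithms

Throughout this section, $\epsilon\in(0,1/10)$ is an internal accuracy parameter. Sections 3.1 and 3.2 construct the list. Sections 3.3 and 3.4 turn its entries into solutions.

### 3.1 Reduction to Squared Distances

**Lemma 1 (Schoenberg [1938])** *For a finite $\mathcal X\subset\mathbb R^d$ and $\rho\in(0,2]$, there is a map $\Phi:\mathcal X\to\mathbb R^{|\mathcal X|}$ with $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|^\rho$ for all $x,y\in\mathcal X$.*

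In Section 3 and its proofs, we identify the input points with their images, so all costs are squared distances. We never compute $\Phi$. Every auxiliary point is stored as an affine combination of clients, and distances are evaluated by (2).

Fix an optimal solution, respecting capacities if there are any. Let $f_1^*,\dots,f_h^*$ be its facilities, $\mathcal C_1,\dots,\mathcal C_h$ its clusters, and $opt$ its cost. Let $n_i=|\mathcal C_i|$, and let $\mu_i$ be the centroid of $\mathcal C_i$, chosen arbitrarily if $n_i=0$.

We start from a coarse unconstrained clustering. The next lemma follows from local search for metric $k$-means and from $D^2$-sampling, respectively. Both use only distances between clients.

**Lemma 2 (Gupta and Tangwongsan [2008], Aggarwal et al. [2009])** *There is an absolute constant $\kappa\ge1$ such that one can find a set $\mathcal A$ of $O(k)$ clients whose $k$-means cost is at most $\kappa$ times that of the best $k$ unconstrained centers. This takes deterministic polynomial time, or $O(nk)$ operations and distance evaluations with constant success probability.*

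Call the members of $\mathcal A$ *anchors*. Let $a(c)$ be an anchor nearest to $c$, and put $y_c=c-a(c)$. Then
$$\Gamma:=\sum_{c\in\mathcal C}\|y_c\|^2\le\kappa\cdot opt. \tag{4}$$

### 3.2 The Candidate Centroids

**Definition 1 (sketch)** *A sketch is a sequence of at most $k$ pairs $(z_i,w_i)$, each consisting of a point and a nonnegative weight. It is accurate if it has $h$ pairs, $n_i\le w_i\le(1+\epsilon)n_i$ for all $i$, and $\sum_i n_i\|z_i-\mu_i\|^2\le\epsilon^2opt$.*

**Algorithm 1: Constructing sketches**

1. Set $m=\lceil39\kappa\epsilon^{-2}\rceil$, $M=km$, and $n'=\max\{n,M\}$. Find a prime $P\in[2n',4n']$.
2. Fill an array indexed by $\mathbb Z_P$ with clients so that each $c$ occurs at least $n'\|y_c\|^2/\Gamma$ times. Fill it arbitrarily if $\Gamma=0$. Let $p_c$ be the fraction of entries equal to $c$.
3. Given a *seed* $(s,t)\in\mathbb Z_P^2$, let $c_j$ be the entry at position $s+jt$, for $j\in[M]$.
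4. For each $h'\le k$, enumerate all combinations of:
   - a map $\iota:[M]\to[h']$;
   - points $b_1,\dots,b_{h'}$, each an average of $m$ anchors, with repetition allowed;
   - weights $w_1,\dots,w_{h'}$, each zero or a power of $1+m^{-1/2}$ in $[1,2n]$.
5. For each combination, output the sketch with these weights and the points
$$z_i=b_i+\frac{Y_i}{w_i},\qquad Y_i=\frac1M\sum_{j:\,\iota(j)=i}\frac{y_{c_j}}{p_{c_j}},$$
taking $z_i=b_i$ when $w_i=0$.

**Lemma 3** *For each seed, Algorithm 1 outputs $k^{O(k/\epsilon^2)}n^{o(1)}$ sketches, whose points are affine combinations of $O(k/\epsilon^2)$ clients. If (4) holds, at least half of the seeds yield an accurate sketch.*

### 3.3 Selecting the Facilities

A sketch defines the objective
$$\Psi(\vec f)=\sum_iw_i\|z_i-f_i\|^2$$
on tuples with one facility per pair. For an accurate sketch, this objective can stand in for the clustering cost.

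**Lemma 4** *If the sketch is accurate and $\Psi(\vec f)\le\Psi(\vec f^*)$, then*
$$\sum_i\sum_{c\in\mathcal C_i}\|c-f_i\|^2\le(1+4\epsilon)^2opt\qquad\text{and}\qquad\sum_in_i\|z_i-f_i\|^2\le4\,opt.$$

**Lemma 5** *Given a sketch and all values $\|z_i-f\|^2$, one can minimize $\Psi$ over tuples of distinct facilities that meet the quotas, or report that none exists, in time $O(2^kk\ell(k+1)^\ell n)$.*

### 3.4 Extensions to Capacitated Instances

Put $\xi=(\epsilon/(4k))^2$. Partition the integers into *buckets* using $\{0\}$ and the intervals $\pm[(1+\xi)^j,(1+\xi)^{j+1})$ for $j\ge0$. Integers $x,x'$ in the same bucket satisfy $|x-x'|\le\xi|x|$. For a vector $\nu$, write $\nu(R)=\sum_{i\in R}\nu_i$.

To keep facilities distinct, we compose the perfect hash family of Naor et al. [1995] with all permutations of the colors. This gives $k^{O(k)}\log n$ colorings $\mathcal F\to[h']$, constructed deterministically in time $k^{O(k)}n\log n$. For any distinct $f_1,\dots,f_{h'}$, some coloring gives $f_i$ color $i$ for all $i$.

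**Algorithm 2: Selecting capacitated facilities for a sketch with $h'$ pairs**

1. Compute and root a minimum spanning tree of $z_1,\dots,z_{h'}$. Let $R_e$ be the set of indices below edge $e$.
2. Assign each client to a nearest $z_i$, and let $\nu_i^0$ be the number assigned to $z_i$.
3. Enumerate a coloring, a bucket $I_i$ for each index, and a bucket $I_e$ for each edge, using only buckets that meet $[-n,n]$.
4. For each choice, minimize $\Psi(\vec f)$ over facilities $f_i$ of color $i$ and integers $0\le\nu_i\le u(f_i)$, subject to the quotas and
$$\nu([h'])=|\mathcal C|,\qquad\nu_i\in I_i,\qquad\nu(R_e)-\nu^0(R_e)\in I_e.$$
5. Whenever step 4 is feasible, output its facilities with an optimal assignment, found by minimum-cost flow.

**Lemma 6** *On a sketch from Algorithm 1, Algorithm 2 takes time $k^{O(k/\epsilon^2+\ell)}n^{O(1)}d$ and outputs only feasible solutions. If the sketch is accurate, one of them costs at most $(1+5\epsilon)^2opt$.*

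These lemmas give our algorithmic result.

**Theorem 1** *Let $\rho\in\{1,2\}$ and $\varepsilon\in(0,1)$. Euclidean fair-range clustering, with or without capacities, has a deterministic $(1+\varepsilon)$-approximation algorithm running in time*
$$k^{O(k/\varepsilon^2+\ell)}n^{O(1)}d.$$
*Without capacities, it also has a randomized one with success probability at least $0.9$ and running time*
$$k^{O(k/\varepsilon^2)}\big(d+\ell(k+1)^\ell\big)n^{1+o(1)}.$$

**Proof** Set $\epsilon=\varepsilon/15$, so that $(1+5\epsilon)^2\le1+\varepsilon$.

For the first claim, compute the anchors deterministically and run Algorithm 1 on all $P^2$ seeds. Apply Algorithm 2 to every sketch and return the cheapest solution. Lemma 3 supplies an accurate sketch, and Lemmas 3 and 6 give the ratio and running time. If no solution is produced, the instance is infeasible.

For the second claim, use randomized anchors and one uniform seed. With constant probability, some sketch is accurate. For each sketch, compute all values $\|z_i-f\|^2$ by (2) in time $(k/\epsilon)^{O(1)}nd$. Apply Lemma 5, assign each client to its nearest opened facility, and keep the cheapest result. For an accurate sketch, $\vec f^*$ is among the tuples considered in Lemma 5, so Lemma 4 bounds the cost by $(1+\varepsilon)opt$. Constantly many repetitions give the stated probability. □

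The proof uses only that the costs are squared distances in some Hilbert space. It therefore also covers every real $\rho\in(0,2]$, and $k$-median under $\ell_1$ or Hamming distance.

## 4 The Lower Bounds

We now return to the original costs $\|c-f\|^\rho$. Let $\chi\ge2B+1$ be a power of two, and set
$$\gamma'=\frac{\gamma}{12\chi B},\qquad\eta=\frac{\gamma'}{1280(B+1)}.$$
Let $T\ge2\eta^{-2}$ be a power of two. These constants depend only on Hypothesis 1, as do the constants hidden in the lemmas below.

### 4.1 Points and Lines with a Constant Margin

**Lemma 7 (Garcia and Stichtenoth [1996], Shum et al. [2001])** *Fix a prime power $r$. For every $e\ge1$, there is a function field over $\mathbb F_{r^2}$ of genus at most $r^e$, with a rational place $P_\infty$ and $(r-1)r^e$ further rational places. A basis of the Riemann–Roch space of $jP_\infty$, evaluated at those further places, is computable in time polynomial in $j$ and $r^e$.*

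**Lemma 8** *There are constants $q\ge64$ and $\theta\in(0,1)$ such that the following holds for every sufficiently large power of two $Q$ and every integer $2\le D\le\log Q$. In time $Q^{O(1)}$, one can construct a set $\mathcal P$ of $DQ$ points, at most $Q^2$ subsets of size $D$ called lines, and unit vectors $\phi(p)$ and $\psi(\lambda)$ for the points and lines, in dimension at most $Q^2$, such that:*

*(i) every point lies on the same number $\Delta\ge Q^\theta$ of lines, and two lines share at most one point;*

*(ii) $\sqrt q\,\langle\phi(p),\psi(\lambda)\rangle$ equals 1 if $p\in\lambda$, and lies in $[0,\eta]$ otherwise.*

From now on, set
$$D=\left\lfloor\frac{\theta\log Q}{2\log(1/\eta)}\right\rfloor,\qquad N=DQ.$$
A constant number of random copies of this structure almost tile any fixed set of size $N/2$.

**Lemma 9** *Let $\mathcal S\subset\Omega$ with $|\Omega|=N$ and $|\mathcal S|=N/2$. Let $\pi_1,\dots,\pi_T:\Omega\to\mathcal P$ be independent uniform bijections, and call each preimage $\pi_t^{-1}(\lambda)$ of a line a piece. Let $W$ be the least number of elements of $\mathcal S$ left uncovered by at most $Q/2$ pieces contained in $\mathcal S$. For sufficiently large $Q$, we have $\mathbb E[W]\le2\eta N$.*

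### 4.2 The Reduction with One Label

Let $k$ be a sufficiently large power of two, and let $m\ge1$ be any integer. Put $Q=2k/\chi$ and
$$V=kmD=\Theta(km\log k).$$

**Algorithm 3: The reduction for a formula with $v\le V/\chi$ variables**

1. Take disjoint copies of the formula so that $V/(2\chi)\le v\le V/\chi$. Greedily color the variables with $\chi$ colors so that variables in a common clause have different colors.
2. Add unused variables until each color has $V/\chi=mN/2$ variables. Split each color into $m$ *blocks* of $N/2$ variables, and hence $N$ literals.
3. For each block $b$ and $t\in[T]$, independently draw a uniform bijection $\pi_{b,t}$ from the literals of $b$ to $\mathcal P$. Take mutually orthogonal copies of the space of Lemma 8, with vectors $\phi_{b,t}(p)$ and $\psi_{b,t}(\lambda)$. Represent a literal $x$ of block $b$ by $\phi_x=\sum_t\phi_{b,t}(\pi_{b,t}(x))$.
4. Call each clause and each of the $V$ pairs $\{x,\neg x\}$ a *test*. For each test, create the client $(5T)^{-1/2}\sum_{x\in\text{test}}\phi_x$, padded to unit length in a private coordinate.
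5. An *option* for block $b$ is a piece $\pi_{b,t}^{-1}(\lambda)$ with no complementary literals, represented by $\psi_{b,t}(\lambda)$. Each block also has an empty option, represented by a private unit coordinate vector.
6. For each color and each choice of one option in each of its $m$ blocks, create a facility at $m^{-1/2}$ times the sum of the option vectors. This facility *selects* the literals in its options.
7. Give every facility the same single label, with quotas $1$ and $k$.

**Lemma 10** *There is a constant $\varepsilon_0>0$ such that the following holds for $\rho\in\{1,2\}$. Algorithm 3 takes time $k^{O(m)}$ and produces an instance with $nd\le k^{O(m)}$. For an explicit threshold $Z>0$:*

*(i) if the formula is satisfiable, then $opt\le Z$ with probability at least $0.9$;*

*(ii) if the formula is far, then always $opt\ge(1+2\varepsilon_0/\sqrt m)Z$.*

### 4.3 The Reduction with Many Labels

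One label can count up to $k$, so it can verify about $\log k$ clauses. Detecting matrices make this precise.

**Lemma 11 (Grebinski and Kucherov [2000])** *For each $s\ge2$, there is a $0/1$ matrix with $s$ columns and $O(s/\log s)$ rows that is injective on $\{0,\dots,5\}^s$.*

**Lemma 12** *Fix a sufficiently large $k$. A formula on $v$ variables can be turned into an uncapacitated instance with $d=1$, $\ell=O(k+v/\log k)$, and $n\le k2^{O(1+v/k)}$ that is feasible exactly when the formula is satisfiable. The time is polynomial in $n$ and $v$.*

The two reductions show that the exponent in Theorem 1 is optimal, whichever parameter grows.

**Theorem 2** *Assume Hypothesis 1. There are constants $c_0,\varepsilon_0>0$ such that, for every $K\ge1$, there is a $k_0$ with the following property. For uncapacitated Euclidean `FkMed` or `FkMeans`, no bounded-error randomized algorithm can do any of the following:*

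*(i) for some fixed $\varepsilon\in(0,\varepsilon_0]$ and all $k$, find a $(1+\varepsilon)$-approximation with $\ell=1$ in time $O(k^{c_0k/\varepsilon^2}(nd)^K)$;*

*(ii) for some fixed power of two $k\ge k_0$ and all $\varepsilon\in(0,\varepsilon_0]$, do the same;*

*(iii) for some fixed $k\ge k_0$ and all $\ell$, decide feasibility in time $O(k^{c_0\ell}(nd)^K)$.*

**Proof** Consider a formula with $v$ variables, where $v$ is large. For (i), set $m=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$ and take the least power of two $k$ with $V\ge\chi v$. This $k$ tends to infinity with $v$. For (ii), take the least $m$ with $V\ge\chi v$ and set $\varepsilon=\varepsilon_0/\sqrt m$. In both cases,
$$\varepsilon\le\varepsilon_0/\sqrt m,\qquad\varepsilon^{-2}=O(m),\qquad km\log k=O(v),$$
with constants depending only on Hypothesis 1.

Run Algorithm 3 and then the supposed approximation algorithm. Accept if it returns a feasible solution of cost below $(1+1.5\varepsilon_0/\sqrt m)Z$. By Lemma 10, a satisfiable formula is accepted with constant probability, and a far formula is never accepted. The slack on both sides allows coordinates and costs to be rounded to $O(\log(dm))$ bits. After constantly many repetitions, we have a bounded-error algorithm with running time
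$$k^{O(c_0km+Km)}=2^{O(c_0+K/k)v}.$$

For (iii), Lemma 12 gives the same time bound for deciding satisfiability, up to factors polynomial in $v$ or independent of $v$. Choosing $c_0$ small and then $k_0$ large contradicts Hypothesis 1 in each case. □

## 5 Conclusions

Under randomized Gap-ETH, the optimal parameter dependence of approximation schemes for Euclidean `FkMed` and `FkMeans` is $k^{\Theta(k/\varepsilon^2+\ell)}$, and hard capacities do not change it. We have not determined the constants in the exponent, or whether the capacitated problem admits almost-linear dependence on $n$. Our lower bound relies on a prescribed facility set and does not apply to continuous $k$-median.

## 6 Broader Impact

The results are theoretical. The algorithms meet the given quotas exactly, but whether those quotas and labels describe fair treatment depends on the application.

## References

A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for k-means clustering. *APPROX*, 2009.

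A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.*, 2018.

A. Bhattacharya, D. Goyal, R. Jaiswal, and A. Kumar. On sampling based algorithms for k-means. *FSTTCS*, 2020.

S. Bhore, A. Gadekar, and T. Inamdar. Clustering under constraints: Efficient parameterized approximation schemes. arXiv:2504.06980, 2025.

V. Cohen-Addad and J. Li. On the fixed-parameter tractability of capacitated clustering. *ICALP*, 2019.

V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. *SoCG*, 2026.

H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. *Algorithmica*, 2020.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

D. Eisenstat and D. Angluin. The VC dimension of k-fold union. *Inf. Process. Lett.*, 2007.

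D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for k-means clustering based on weak coresets. *SoCG*, 2007.

A. Gadekar and S. Thejaswi. Capacitated fair-range clustering: Hardness and approximation algorithms. arXiv:2505.15905, 2025.

A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.

Goh and Hatami, 2026. Result on point-line incidence, as described in Section 6 of A. Adibelli and I. Tomon, Discrepancy of geometric incidences, arXiv:2608.28354.

V. Grebinski and G. Kucherov. Optimal reconstruction of graphs under the additive model. *Algorithmica*, 2000.

A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

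D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296, 2018.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.

Optimal rates for learning k-means. Preprint, arXiv:2612.45100.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

V. Rödl. On a packing and covering problem. *European J. Combin.*, 1985.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Trans. Inf. Theory*, 2001.

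S. Thejaswi, B. Ordozgoiti, and A. Gionis. Diversity-aware k-median: Clustering with fair center representation. *ECML PKDD*, 2021.

S. Thejaswi, A. Gadekar, B. Ordozgoiti, and M. Osadnik. Clustering with fair-center representation: Parameterized approximation algorithms and heuristics. *KDD*, 2022.

Z. Zhang, X. Chen, L. Liu, J. Chen, J. Huang, and Q. Feng. Parameterized approximation schemes for fair-range clustering. *NeurIPS*, 2024.

## A Proof of Lemma 3

The array in step 2 exists because the required multiplicities, rounded up, sum to at most $n'+n\le P$. The number of sketches is at most $k\cdot k^M|\mathcal A|^M\,O(\sqrt m\log n)^k$, which is $k^{O(k/\epsilon^2)}n^{o(1)}$ by (3). Each $z_i$ is an affine combination of at most $m+2M$ clients.

Take $h'=h$, and let $\iota(j)$ be the index of the optimal cluster containing $c_j$. Choose weights with $n_i\le w_i\le(1+m^{-1/2})n_i$. Empty clusters contribute no error, so all sums over $i$ below omit them. Put
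$$\bar a_i=\frac1{n_i}\sum_{c\in\mathcal C_i}a(c),\qquad S_i=\sum_{c\in\mathcal C_i}y_c.$$
Then $\mu_i=\bar a_i+S_i/n_i$, and
$$z_i-\mu_i=(b_i-\bar a_i)+\frac{Y_i-S_i}{w_i}+\Big(\frac1{w_i}-\frac1{n_i}\Big)S_i. \tag{5}$$
We bound the three terms separately.

First, suppose $b_i$ averages the anchors of $m$ independent uniform clients of $\mathcal C_i$. By (1),
$$n_i\,\mathbb E\|b_i-\bar a_i\|^2=\frac1m\sum_{c\in\mathcal C_i}\|a(c)-\bar a_i\|^2\le\frac1m\sum_{c\in\mathcal C_i}\|a(c)-f_i^*\|^2.$$
Hence some enumerated choice satisfies $\sum_in_i\|b_i-\bar a_i\|^2\le2(\Gamma+opt)/m$.

Second, since $M<P$, a uniform seed makes $c_1,\dots,c_M$ pairwise independent, each with distribution $(p_c)$. Step 2 ensures $\|y_c\|^2\le4\Gamma p_c$. Thus $\mathbb EY_i=S_i$ and
$$\mathbb E\|Y_i-S_i\|^2\le\frac1M\sum_{c\in\mathcal C_i:\,p_c>0}\frac{\|y_c\|^2}{p_c}\le\frac{4\Gamma n_i}M.$$
Since $w_i\ge n_i$, the expectation of $\sum_in_i\|Y_i-S_i\|^2/w_i^2$ is at most $4k\Gamma/M=4\Gamma/m$. By Markov's inequality, this sum is at most $8\Gamma/m$ for at least half of the seeds.

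Third, $|1/w_i-1/n_i|\le m^{-1/2}/n_i$. By Cauchy–Schwarz, the weighted squared norms of the last terms of (5) sum to at most $\sum_i\|S_i\|^2/(mn_i)\le\Gamma/m$.

For those seeds, the three bounds and (4) give
$$\sum_in_i\|z_i-\mu_i\|^2\le\frac{3(11\Gamma+2\,opt)}m\le\frac{39\kappa}m\,opt\le\epsilon^2opt.\qquad\square$$

## B Proof of Lemma 4

For tuples of vectors, define the seminorm $\|\vec x\|_*=(\sum_in_i\|x_i\|^2)^{1/2}$. Put $X=\|\vec\mu-\vec f^*\|_*$. By (1), we have $X\le\sqrt{opt}$, and every tuple $\vec x$ satisfies
$$\sum_i\sum_{c\in\mathcal C_i}\|c-x_i\|^2=opt-X^2+\|\vec\mu-\vec x\|_*^2. \tag{6}$$
Accuracy and $\Psi(\vec f)\le\Psi(\vec f^*)$ imply
$$\|\vec z-\vec f\|_*\le(1+\epsilon)\|\vec z-\vec f^*\|_*\le(1+\epsilon)(X+\epsilon\sqrt{opt})\le X+3\epsilon\sqrt{opt}.$$
The right side is at most $2\sqrt{opt}$, which proves the second claim. The triangle inequality also gives $\|\vec\mu-\vec f\|_*\le X+4\epsilon\sqrt{opt}$. Substituting this in (6) bounds the cost by $(1+8\epsilon+16\epsilon^2)opt$. □

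## C Proof of Lemma 5

Order the facilities, and let the sketch have $h'$ pairs. For $I\subseteq[h']$ and $\vec x\in\{0,\dots,k\}^\ell$, let $F(j,I,\vec x)$ be the minimum of $\sum_{i\in I}w_i\|z_i-f_i\|^2$ over distinct facilities among the first $j$ whose label counts are $\vec x$.

Initially $F(0,\emptyset,\vec0)=0$. All other entries with $j=0$, and all entries with a negative count, are infinite. If the $j$-th facility is $f$, then
$$F(j,I,\vec x)=\min\Big\{F(j-1,I,\vec x),\ \min_{i\in I}\big[F(j-1,I\setminus\{i\},\vec x-\mathbf 1_{\tau(f)})+w_i\|z_i-f\|^2\big]\Big\},$$
because $f$ is either unused or used for exactly one index. The answer is the least $F(|\mathcal F|,[h'],\vec x)$ with $\vec\alpha\le\vec x\le\vec\beta$, and backtracking recovers the tuple. There are $O(2^k(k+1)^\ell n)$ entries, each computed in time $O(k\ell)$. □

## D Proof of Lemma 6

**Running time.** Step 3 has $k^{O(k)}\log n\cdot O(\xi^{-1}\log n)^{2k}$ choices, which is $k^{O(k/\epsilon^2)}n^{o(1)}$ by (3).

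We solve step 4 from the leaves upward. The table at node $i$ stores the least objective value in its subtree for each total load and vector of label counts. Initialize it with all admissible pairs $(f_i,\nu_i)$. Merge the children's tables one at a time by min-plus convolution. Then discard the entries that violate the bucket of the edge above $i$. At the root, impose the quotas and total load $|\mathcal C|$. Each table has at most $(n+1)(k+1)^\ell$ entries, which gives the time bound.

**Feasibility.** The colors make the facilities distinct, and the loads $\nu_i$ certify that their total capacity suffices.

**Cost.** Suppose the sketch is accurate. Consider the iteration in which $f_i^*$ has color $i$ and the buckets are those of the optimal load vector $\nu^*=(n_i)$. Then $(\vec f^*,\nu^*)$ is feasible in step 4, so Lemma 4 applies to the minimizer $(\vec f,\nu)$. We begin by assigning $\mathcal C_i$ to $f_i$, and then change the loads from $\nu^*$ to $\nu$.

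Let $g_e$ be the length of tree edge $e$. Since the tree is minimum, $\|z_i-z_j\|\ge g_e$ whenever $i\in R_e$ and $j\notin R_e$. At least $|\nu^*(R_e)-\nu^0(R_e)|$ clients have their optimal index and their nearest index on opposite sides of this cut. Each such client $c\in\mathcal C_i$ has $\|c-z_i\|\ge g_e/2$. Accuracy and (6) give $\sum_i\sum_{c\in\mathcal C_i}\|c-z_i\|^2\le2\,opt$. The bucket constraints therefore imply
$$|\nu^*(R_e)-\nu(R_e)|\,g_e^2\le\xi\,|\nu^*(R_e)-\nu^0(R_e)|\,g_e^2\le8\xi\,opt. \tag{7}$$

Take the unique flow on the tree with supplies $n_i-\nu_i$, and decompose it into unit paths from surplus nodes to deficit nodes. Exactly $|\nu^*(R_e)-\nu(R_e)|$ paths use $e$. Exactly $|n_i-\nu_i|\le\xi n_i$ paths have an endpoint at $i$. For each path from $i$ to $j$, reassign a different client of $\mathcal C_i$ directly to $f_j$. The resulting loads are $\nu$, so all capacities are respected.

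For such a path,
$$\|f_i-f_j\|\le\|f_i-z_i\|+\sum_{e\text{ on the path}}g_e+\|z_j-f_j\|,$$
a sum of at most $k+1$ terms. Cauchy–Schwarz, Lemma 4, and (7) give
$$\sum_{\text{paths}}\|f_i-f_j\|^2\le(k+1)\big(4\xi+8(k-1)\xi\big)opt\le16k^2\xi\,opt=\epsilon^2opt.$$
By Minkowski's inequality, the reassignment raises the square root of the cost by at most $\epsilon\sqrt{opt}$. Lemma 4 now bounds the final cost by $(1+5\epsilon)^2opt$. The assignment found in step 5 is at least as good. □

## E Proof of Lemma 8

**The codes.** Fix a power of two $r\ge8$ with $4/(r-1)\le\eta$. Set $q=r^2$ and $\theta=1/(5r)$. Let $e$ be the largest integer with $q^{5r^e}\le Q$, and put $L=(r-1)r^e$.

Evaluate the Riemann–Roch spaces of $2r^eP_\infty$ and $4r^eP_\infty$ at the $L$ places of Lemma 7. This gives linear codes $\mathcal X\subseteq\mathcal Y\subseteq\mathbb F_q^L$. A nonzero function in the larger space has at most $4r^e\le\eta L$ zeros, so evaluation is injective. We obtain three properties.

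- Every nonzero word of $\mathcal Y$ has at most $\eta L$ zero coordinates.
- The coordinatewise product of two words of $\mathcal X$ lies in $\mathcal Y$. It is nonzero if both words are, since a field has no zero divisors.
- Riemann's inequality gives $\dim\mathcal X\ge r^e$, while $\dim\mathcal Y\le4r^e+1\le5r^e$.

By the choice of $e$, we have $|\mathcal X|\ge Q^\theta$ and $|\mathcal Y|\le Q$. As $|\mathcal Y|$ is a power of two, $J=Q/|\mathcal Y|$ is an integer.

**Points and lines.** Choose $\mathcal X_0\subseteq\mathcal X$ of size $D$, and let $\mathcal P=[J]\times\mathcal X_0\times\mathcal Y$. For $(j,a,b)\in[J]\times\mathcal X\times\mathcal Y$, define
$$\lambda_{j,a,b}=\{(j,x,ax+b):x\in\mathcal X_0\}.$$
There are $DQ$ points and $Q|\mathcal X|\le Q^2$ lines. Each point lies on exactly one line of each slope $a$, so $\Delta=|\mathcal X|$. If $\lambda_{j,a,b}$ and $\lambda_{j,a',b'}$ share two points, then $(a-a')(x-x')=0$ for some $x\ne x'$. This forces $a=a'$ and then $b=b'$, proving (i).

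**The vectors.** Use orthonormal vectors $\mathbf e_{j,i,s,t}$ indexed by $[J]\times[L]\times\mathbb F_q^2$. Since $L=O(\log Q)$, the dimension is at most $Q^2$ for large $Q$. Define the unit vectors
$$\phi(j,x,y)=\frac1{\sqrt L}\sum_{i=1}^L\mathbf e_{j,i,x_i,y_i},\qquad\psi(\lambda_{j,a,b})=\frac1{\sqrt{qL}}\sum_{i=1}^L\sum_{s\in\mathbb F_q}\mathbf e_{j,i,s,a_is+b_i}.$$
Vectors with different first indices $j$ are orthogonal. For equal first indices, $\sqrt q\,\langle\phi,\psi\rangle$ is the fraction of zero coordinates of $y-ax-b\in\mathcal Y$. This fraction is 1 for an incident pair and at most $\eta$ otherwise, proving (ii). □

## F Proof of Lemma 9

For an integer $s$ with $\eta N\le s\le N$, put $\Delta_s=\Delta(s/N)^{D-1}$. The choice of $D$ gives $\Delta_s\ge Q^\theta\eta^D\ge Q^{\theta/2}$. Call a set $\mathcal R\subseteq\mathcal P$ of size $s$ *regular* if each of its points lies on between $\Delta_s/2$ and $3\Delta_s/2$ lines contained in $\mathcal R$.

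**Random sets are regular.** Include each point independently with probability $s/N$. The lines through a point $p$ are disjoint apart from $p$. Given that $p$ is included, the number of fully included lines through it is therefore binomial with mean $\Delta_s$. By Chernoff's bound, it leaves the required interval with probability at most $2\exp(-\Delta_s/12)$.

The sample has size exactly $s$ with probability at least $1/(N+1)$, because $s$ is a mode of its size. Hence, for large $Q$, a uniform set of size $s$ is irregular with probability at most
$$2N(N+1)\exp(-Q^{\theta/2}/12)\le\eta/T.$$

**One round.** A regular set $\mathcal R$ contains at least $s\Delta_s/(2D)$ lines. Let $\mathcal U\subseteq\mathcal R$ have size at most $N/(2T)$. The average number of points of $\mathcal U$ on these lines is at most
$$\frac{3|\mathcal U|\Delta_s/2}{s\Delta_s/(2D)}=\frac{3D|\mathcal U|}s\le\frac{3D}{2T\eta}\le\eta D.$$
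Taking $\mathcal U$ to be the union of the lines chosen so far, we can greedily choose $Q/(2T)$ lines inside $\mathcal R$, each covering at least $(1-\eta)D$ new points.

**All rounds.** Before round $t\in[T]$, let $\mathcal S_t$ be the uncovered part of $\mathcal S$. Stop if $|\mathcal S_t|<\eta N$. Otherwise, conditionally on the earlier rounds, $\pi_t(\mathcal S_t)$ is a uniform set of its size. Abort if it is irregular. If it is regular, choose lines as above and take their preimages.

The process uses at most $Q/2$ pieces, all contained in $\mathcal S$, and aborts with probability at most $\eta$. If it completes all $T$ rounds, it covers at least $(1-\eta)N/2$ elements. Thus at most $\eta N$ elements remain unless it aborts, and $\mathbb E[W]\le\eta N+\eta N/2$. □

## G Proof of Lemma 10

**Size.** After step 1, there are between $V/(6\chi)$ and $V$ clauses, so $V\le|\mathcal C|\le2V$. There are at most $\chi(TQ^2+1)^m$ facilities, and $d\le\chi m(TQ^2+1)+2V$. This gives the size and time bounds.

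**Connection costs.** Each $\phi_x$ has squared norm $T$. The literals of a clause lie in different blocks, so their sum has squared norm at most $3T$. For a complementary pair, the bound is $4T$. The padding in step 4 is therefore possible, and all clients and facilities are unit vectors.

Put $\omega=(5Tqm)^{-1/2}$, and write $\langle c,f\rangle=\omega s$. Only literals of the facility's color contribute to $s$. By Lemma 8, such a literal contributes 1 if $f$ selects it, and a number in $[0,\eta]$ otherwise. A clause has at most one literal of this color, and a facility selects at most one literal of a complementary pair. Consequently $s\in[1,1+\eta]$ if $f$ selects a literal of the test, and $s\in[0,2\eta]$ otherwise.

The connection cost is $g(s)=(2-2\omega s)^{\rho/2}$. Since $\omega\le1/4$, we have $\omega/2\le-g'(s)\le2\omega$ on $[0,2]$ for both values of $\rho$.

Say that a solution *misses* a test if no opened facility selects any of its literals. A missed test costs between $g(1)+\omega/4$ and $g(1)+2\omega$. Any other test costs between $g(1)-2\omega\eta$ and $g(1)$. If a fraction $\zeta$ of the tests is missed, then
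$$g(1)-2\omega\eta+\frac{\omega\zeta}4\le\frac{\text{cost}}{|\mathcal C|}\le g(1)+2\omega\zeta. \tag{8}$$
Define $Z=|\mathcal C|\,(g(1)+\gamma'\omega/16)$, so that $0<Z\le3|\mathcal C|$.

**Satisfiable formulas.** Fix a satisfying assignment, extended to the unused variables, before drawing the bijections. Apply Lemma 9 to the $N/2$ true literals of each block. The resulting pieces contain only true literals, so they are options. Pad each block's list to length $Q/2$ with empty options. For each color and $i\in[Q/2]$, open the facility that uses the $i$-th option of every block of that color. This opens between 1 and $\chi Q/2=k$ facilities.

There are $2V$ literals, so the expected number of unselected true literals is at most $4\eta V$. With probability at least $0.9$, it is at most $40\eta V$. Every test contains a true literal, and each literal belongs to at most $B+1$ tests. Hence $\zeta\le40(B+1)\eta=\gamma'/32$, and (8) gives $opt\le Z$.

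**Far formulas.** Any $k$ facilities select at most $kmD=V$ literals. If $V_0$ variables have neither literal selected, then at most $V_0$ have both selected. Set each variable with exactly one selected literal so that this literal is true, and set the others arbitrarily.

A violated clause is either missed or contains a variable with both literals selected. Therefore
$$\#\{\text{missed clauses}\}+BV_0\ge\frac{\gamma V}{6\chi}.$$
Exactly $V_0$ complementary pairs are missed. So at least $\gamma V/(6\chi B)$ tests are missed, and $\zeta\ge\gamma'$. Since $\eta\le\gamma'/32$, inequality (8) gives
$$opt\ge|\mathcal C|\Big(g(1)+\frac{3\gamma'\omega}{16}\Big)=Z+\frac{\gamma'\omega|\mathcal C|}8\ge\Big(1+\frac{\gamma'\omega}{24}\Big)Z.$$
The lemma follows with $\varepsilon_0=\gamma'/(48\sqrt{5Tq})$. □

## H Proof of Lemma 12

Add two fresh variables to each clause. There are now $v'\le(2B+1)v$ variables and at most $Bv$ clauses, each with at most five literals. The original formula is satisfiable exactly when some assignment makes precisely three literals true in every extended clause.

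**Batches and groups.** Let $s=\lfloor k/(20B)\rfloor$. A clause shares variables with fewer than $3B$ other clauses. Greedily color the clauses accordingly and split the color classes. This gives at most $Bv/s+3B$ *batches*, each with at most $s$ variable-disjoint clauses.

A variable shares a batch with fewer than $5sB\le k/4$ other variables. Greedily color the variables accordingly, and split the color classes into *groups* of size at most $\lceil2v'/k\rceil$. This needs at most $k/2+k/4\le k$ groups. Each group has at most one variable occurrence in each batch.

**The instance.** Create one facility for each assignment to each group. Place the facilities and one client at distinct points of a line. Give each group a label, carried by its facilities, with both quotas equal to 1. Sets of facilities meeting these quotas correspond exactly to assignments of all variables.

For each batch, associate its clauses with distinct columns of the matrix in Lemma 11. Since $k$ is fixed, this matrix has constant size. Each row specifies a subset $\mathcal K$ of the batch. If $\mathcal K$ is nonempty, create a label with both quotas equal to $3|\mathcal K|$. Give this label to each facility whose assignment makes a literal of some clause in $\mathcal K$ true.

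**Correctness.** Each group has at most one occurrence in the batch. The number of opened facilities with this label thus equals the total number of true literals in $\mathcal K$. By Lemma 11, all quotas of the batch hold exactly when each of its clauses has three true literals. Hence feasibility is equivalent to satisfiability. Finally,
$$\ell\le k+(Bv/s+3B)\,O(s/\log s)=O(k+v/\log k),\qquad n\le k2^{\lceil2v'/k\rceil}+1.\qquad\square$$
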